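\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title[Equilibria of Wasserstein Proximal Algorithms]{Equilibria of Regularized Wasserstein Proximal Algorithms\\ for High-Dimensional Sampling Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Noise-free samplers replace Brownian motion by a repulsion between particles. For nonsmooth targets such as the Bayesian Lasso, Han, Osher and Li proposed a softmax repulsion, together with a coordinatewise version designed to avoid the curse of dimensionality. We study what these algorithms compute with finitely many particles. With the joint kernel and a smooth strongly convex potential, every fixed point of $N$ particles lies within $\mathcal O(\sqrt{\log N})$ of the mode, uniformly in the dimension and the step size. With the coordinatewise kernel, stable states converge to measures that are singular with respect to the target, for every analytic likelihood that does not factorize. We identify their marginals for all Gaussian targets, for smoothed total variation denoising, and for wide regression models. The product of these marginals is the best product proposal for rejection sampling, that is, the mean-field approximation in R\'enyi divergence of order infinity. For a doubly stochastic version of the kernel, we prove convergence from almost every initial state, with an error bound that is independent of the dimension.
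\end{abstract}

\maketitle

\section{Introduction}

The posterior of the Bayesian Lasso \cite{park} and of many related models has the form
\[
\rho^*(x)=\frac1Z\exp\big(-f(x)-g(x)\big),\qquad g(x)=\lambda\|x\|_1,
\]
where $x\in\R^d$, $f$ is smooth, $\lambda\ge0$, and the temperature has been absorbed into $f$ and $g$. Noise-free samplers approximate $\rho^*$ by $N$ particles that follow the probability flow ODE, with a score estimated from the particles. The backward regularized Wasserstein proximal (BRWP) method \cite{brwp,pbrwp,arwp} takes this estimate from the kernel formula of \cite{kernel}. Han, Osher and Li \cite{splitting} combined it with a splitting step and obtained an explicit iteration built from shrinkage and softmax operators.

The main difficulty is the dimension, since kernel estimates in $\R^d$ usually need exponentially many points. For this reason \cite[Proposition 2]{splitting} introduces, as a heuristic, a separable kernel that applies one softmax to each coordinate. Four of the five experiments in that work use it. The analyses in \cite{splitting,convergence} concern evolving densities, and \cite{splitting} leaves the finite-particle system open. One would like to know whether either kernel can sample with a moderate number of particles and, if it cannot, what it computes.

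Related work does not answer this question. Diffusion velocity methods go back to \cite{degond}, and quantitative diffusive limits for a particular kernel are proved in \cite{agazzi}. For quadratic potentials, \cite{pbrwp} gives a bound on particle norms in terms of $N$. Variance collapse of Stein variational gradient descent is analyzed in \cite{ba}. A different flow built from one-dimensional projections is developed in \cite{radon}. We know of no earlier analysis of the separable kernel.

In this work we show that the two kernels miss the target in opposite ways. The joint kernel is too concentrated. If $f$ is $\alpha$-strongly convex and $\lambda=0$, its fixed points have radius $\mathcal O(\sqrt{\log N/\alpha})$, whereas the target has radius of order $\sqrt d$ (Theorem \ref{thm:joint}). The separable kernel escapes this obstruction, but it solves the first-order conditions of another problem:
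\begin{equation}\label{eq:envelope}
\min_{q=q_1\otimes\cdots\otimes q_d}\ \sup_{x\in\R^d}\frac{\rho^*(x)}{q(x)} .
\end{equation}
We call the minimizing density the \emph{product envelope} of $\rho^*$. In a stable state the particles gather at critical points of $\rho^*/q$, where $q$ is the product of their own marginals. For analytic $f$ these points form a null set unless $\rho^*$ is a product (Theorem \ref{thm:singular}). This result allows nonconvex $f$ and the $L_1$ term. For a class of targets that contains all Gaussians, we prove that $q$ is the global minimizer of \eqref{eq:envelope}, with a polynomial number of particles (Theorem \ref{thm:envelope}).

The consequences are concrete. For almost every Gaussian target, the large-particle iteration started from Gaussian data converges to a law on a subspace of dimension at most $\sqrt{2d}$ (Theorem \ref{thm:dynamics}). A marginal variance can be too large by a factor of order $d$ even when the condition number is $3$. In denoising, the limiting pixel variances do not depend on the regularization at all.

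The proofs use stability as well as stationarity. Stability gives a one-sided curvature bound on each kernel density estimate at the particles. This bound controls oscillations at the scale of the kernel, and a Cram\'er--Rao argument then identifies the marginals. We assume no regularity of the particle distribution.

Section \ref{sec:setup} describes the iterations and the envelope problem. Section \ref{sec:analysis} states the results for the algorithm of \cite{splitting}. Section \ref{sec:sinkhorn} treats a doubly stochastic kernel, for which we also prove convergence of the finite system. Section \ref{sec:examples} works out examples. The longer proofs are in the appendices.

\section{Softmax Kernels and Product Envelopes}\label{sec:setup}

We write $X=(x_1,\dots,x_N)$ for a configuration, $\av{\cdot}$ for the average over particles, $\mu$ for the empirical measure of $X$, and $\mu_\ell$ for its marginals. The centered G aussian density of variance $t$ on $\R$ is $G_t$. The Moreau envelope of $g$, and that of $\lambda|\cdot|$ on $\R$, are both denoted by $g_h$. The shrinkage operator is $S_{\lambda h}=I-h\nabla g_h$.

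\subsection{Algorithm}
One step $X\mapsto\Phi(X)=X^+$ of the algorithm in \cite{splitting} is
\begin{equation}\label{eq:iteration}
y_i=x_i-h\nabla f(x_i),\qquad x_i^+=y_i+\tfrac12\big(S_{\lambda h}(y_i)-m_i\big).
\end{equation}
The \emph{joint kernel} uses
\begin{equation}\label{eq:softmax}
m_i=\sum_jM_{i,j}y_j,\qquad M_{i,\cdot}=\operatorname{softmax}_j\Big(-\frac{|y_i-y_j|^2}{4h}+\frac{g_h(y_j)}2\Big).
\end{equation}
The \emph{separable kernel} computes $m_{i,\ell}$ by applying \eqref{eq:softmax} to the numbers $y_{1,\ell},\dots,y_{N,\ell}$, for each $\ell$ separately. For this kernel put
\[
u_\ell(z)=\frac1N\sum_j e^{g_h(y_{j,\ell})/2}G_{2h}(z-y_{j,\ell}),\qquad s_\ell=\frac{u_\ell'}{u_\ell},\qquad \kappa_\ell=-s_\ell'.
\]
Since $m_{i,\ell}=y_{i,\ell}+2hs_\ell(y_{i,\ell})$, the residual $v_i=(x_i-x_i^+)/h$ is
\begin{equation}\label{eq:residual}
v_{i,\ell}=\partial_\ell f(x_i)+\tfrac12g_h'(y_{i,\ell})+s_\ell(y_{i,\ell}).
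\end{equation}

\subsection{Approximate equilibria}
We call $X$ a \emph{$\delta$-equilibrium} of the separable iteration if $\Phi$ is $C^1$ near $X$ and
\begin{equation}\label{eq:equilibrium}
\av{|v|^2}\le\delta^2d,\qquad
\frac1N\sum_{z\in\operatorname{spec}\Phi'(X)}(\operatorname{Re}z-1)_+^2\le\delta^2h^2,
\end{equation}
where eigenvalues are counted with multiplicity. The first condition says that the particles move slowly. The second says that they are not strongly unstable. A fixed point whose Jacobian has spectral radius at most one is a $0$-equilibrium. For $f\in C^2$, differentiability can fail only if $\lambda>0$ and some $|y_{i,\ell}|$ equals $\lambda h$.

\subsection{The product envelope}
The supremum in \eqref{eq:envelope} is the expected number of proposals in rejection sampling from $q$. Its logarithm is the R\'enyi divergence of order infinity. See \cite{margossian} for factorized approximations of Gaussians in other divergences. The following criterion is an instance of the duality between marginal entropies and functional inequalities \cite{carlen}.

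\begin{prop}\label{prop:dual}
Let $q$ be a positive product density with $c=\sup\rho^*/q<\infty$. Suppose that a probability measure $\gamma$ with marginals $q_\ell$ is concentrated on $\{\rho^*=cq\}$. Then every product density $p$ satisfies
\[
\log\sup\frac{\rho^*}p\ge\log c+\sum_\ell\KL(q_\ell\|p_\ell).
\]
In particular, $q$ is the unique product envelope.
\end{prop}

\begin{proof}
On $\{\rho^*=cq\}$ we have $\log(\rho^*/p)=\log c+\sum_\ell\log(q_\ell/p_\ell)(x_\ell)$. Integrate against $\gamma$.
\end{proof}

\section{Equilibrium Analysis}\label{sec:analysis}

We use the following assumptions.
\begin{enumerate}[label=A.\arabic*:]
\item $f\in C^2$, $\|\nabla^2f\|\le L$, and $Z<\infty$. The step size satisfies $h\le1$, $hL\le1/5$ and $\lambda^2h\le1$.
\item $\nabla^2f\succeq\alpha I$ for some $\alpha>0$.
\item $\lambda=0$, and there are a diagonal matrix $D\succeq\alpha I\succ0$ and a matrix $\Sigma\succeq0$ such that, for all $x$ and $\ell$,
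\[
\nabla^2f(x)\succeq D,\qquad(\nabla^2f(x)-D)\Sigma=0,\qquad\Sigma_{\ell\ell}=1/D_\ell .
\]
\end{enumerate}
Assumption A.1 is in force throughout. Section \ref{sec:examples} verifies A.3 for all Gaussians and for two non-Gaussian families. Under A.3, let $x^*$ minimize $f$ and set
\[
U(x)=f(x)-f(x^*)-\tfrac12(x-x^*)^TD(x-x^*),\qquad q^*=\mathcal N(x^*,D^{-1}).
\]
The function $U$ is convex and nonnegative, vanishes on $x^*+\operatorname{range}\Sigma$, and satisfies $\rho^*/q^*\propto e^{-U}$. Proposition \ref{prop:dual} with $\gamma=\mathcal N(x^*,\Sigma)$ shows that $q^*$ is the product envelope.

\subsection{Collapse under the joint kernel}
Under A.2 the iteration with one particle has a unique fixed point $x^\circ$. Let $y^\circ=x^\circ-h\nabla f(x^\circ)$. When $\lambda=0$, both points equal the mode.

\begin{theorem}\label{thm:joint}
Assume A.2 and put $R^2=25\alpha^{-1}\log N$. For all $d$ and $N$, every fixed point of the joint iteration satisfies
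\[
\max_i|x_i-x^\circ|^2\le\frac{25}{16}\Big[R^2+\frac{6\lambda}\alpha\big(\|y^\circ\|_1+\sqrt d\,R\big)\Big].
\]
In contrast, $\int|x-x^\circ|^2\rho^*\,dx\ge d/(2L+\lambda^2)$.
\end{theorem}

Fix $\alpha,L,\lambda$, and suppose that $\lambda=0$ or $\|y^\circ\|_1=o(d)$. Then a fixed point with $W_2(\mu,\rho^*)=o(\sqrt d)$ needs $N\ge e^{cd}$ for some $c>0$. No admissible step size avoids this. The proof is in Appendix \ref{app:joint}.

\subsection{The separable kernel for general targets}
The Jacobian $\Phi'$ is not symmetric, so its stability does not directly imply stability under the displacement of one particle. The next lemma recovers that property on average.

\begin{lemma}\label{lem:stability}
Let $X$ be a $\delta$-equilibrium with $N\ge d^2h^{-4}$. Suppose that $\av{|y-y_0|^2}\le Qd$ for some $y_0\in\R^d$ and $Q\ge1$. Then there are numbers $e_i\ge0$ with
\begin{equation}\label{eq:stability}
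\diag\big(\kappa_\ell(y_{i,\ell})-\tfrac12g_h''(y_{i,\ell})\big)_\ell\preceq\nabla^2f(x_i)+e_iI
\end{equation}
and $\av{e^2}^{1/2}\le2hL^2+2\delta+CQ^{1/6}h^{1/8}$, where $C$ is absolute.
\end{lemma}

Inequality \eqref{eq:stability} forces the estimated scores to converge strongly, so we can pass to the limit in \eqref{eq:residual}.

\begin{theorem}\label{thm:singular}
Fix $f$ and $\lambda$. Consider $\delta$-equilibria along a sequence with $h\to0$, $\delta\to0$ and $N\ge d^2h^{-4}$. Suppose that their empirical measures have bounded second moments and converge weakly to $\rho$.
\begin{enumerate}
\item On $\R\setminus\{0\}$, the $\ell$-th marginal of $\rho$ has a density $q_\ell\in H^1_{\rm loc}$, and
\begin{equation}\label{eq:critical}
\partial_\ell\log\rho^*(x)=\frac{q_\ell'(x_\ell)}{q_\ell(x_\ell)}\qquad\text{for $\rho$-almost every $x$ with $x_\ell\ne0$.}
\end{equation}
\item On the open set where $\nabla^2f$ is not diagonal, $\rho$ is singular with respect to Lebesgue measure.
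\end{enumerate}
Thus $\rho\neq\rho^*$ unless $\rho^*$ is a product measure. If $f$ is real analytic and $\rho^*$ is not a product, then $\rho$ and $\rho^*$ are mutually singular.
\end{theorem}

In particular, each non-product target has a constant $\delta_0>0$ with the following property. If $h\le\delta_0$, $N\ge d^2h^{-4}$ and $W_2(\mu,\rho^*)\le\delta_0$, then $X$ is not a $\delta_0$-equilibrium. A similar concentration on small sets is known for optimal multi-marginal transport plans \cite{pass}. Here no optimality is assumed.

\subsection{Identification of the marginals}
Equation \eqref{eq:critical} places the particles at critical points of $\rho^*/q$, while Proposition \ref{prop:dual} requires global maxima. Under A.3, stability excludes the other possibilities.

\begin{theorem}\label{thm:envelope}
There are absolute constants $c,C>0$ with the following property. Assume A.3, and let $X$ be a $\delta$-equilibrium with $\delta\le1$, $N\ge d^2h^{-4}$ and $\av{\|x-x^*\|_4^4}\le Qd$, where $Q\ge1$. Then
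\[
\frac1d\sum_{\ell=1}^dW_1(\mu_\ell,q^*_\ell)+\frac1d\av{U(x)}\le C\,(Q+L+\alpha^{-1})^C(\delta+h)^c .
\]
\end{theorem}

The first term says that the marginals are those of the envelope. The second says that the particles lie where the envelope nearly touches the target. We test stability against the optimal matrix $\Sigma$, a device used for low-rank semidefinite programs in \cite{mei}. The proofs of Lemma \ref{lem:stability} and Theorems \ref{thm:singular} and \ref{thm:envelope} are in Appendix \ref{app:separable}.

\subsection{Convergence of the iteration}
The next theorem connects equilibria with trajectories. It is proved in Appendix \ref{app:dynamics}.

\begin{theorem}\label{thm:dynamics}
Consider the separable iteration.
\begin{enumerate}
\item For Lebesgue almost every initial configuration, if the iterates converge to a point near which $\Phi$ is $C^1$, then that point is a $0$-equilibrium.
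\item Let $f(x)=\frac12x^TAx$ with $A\succ0$, let $\lambda=0$, and draw the initial particles independently from a nondegenerate Gaussian. As $N\to\infty$, the empirical measure of the $y_i$ at step $k$ converges weakly, almost surely, to a Gaussian $\gamma_k$. As $k\to\infty$, $\gamma_k$ converges to $\mathcal N(0,\Sigma^h)$, where
\[
\Sigma^h_{\ell\ell}=1/D^h_\ell-2h,\qquad(A_h-D^h)\Sigma^h=0,\qquad A_h=A(I-hA)^{-1}.
\]
Here $D^h$ maximizes $\log\det D-2h\tr D$ over diagonal $0\prec D\preceq A_h$. As $h\to0$, it converges to the precision matrix of the product envelope. For each $h$ and almost every $A$, we have $\operatorname{rank}\Sigma^h\le\sqrt{2d}$.
\end{enumerate}
\end{theorem}

\section{Generalization to Doubly Stochastic Kernels}\label{sec:sinkhorn}

Normalizing both the rows and the columns of an attention matrix produces a gradient system, as observed in \cite{sinkformer}. Let $\lambda=0$. For $z\in\R^N$, let $P(z)$ be the doubly stochastic matrix of the form
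\[
P_{i,j}(z)=\exp\big(\xi_i+\xi_j-(z_i-z_j)^2/(4h)\big).
\]
The corresponding separable flow is
\begin{equation}\label{eq:flow}
\dot x_{i,\ell}=-\partial_\ell f(x_i)+\frac1h\Big(x_{i,\ell}-\sum_jP_{i,j}(x_{\cdot,\ell})\,x_{j,\ell}\Big).
\end{equation}
The factor is $1/h$ because the weights $e^{\xi_j}$ halve the estimated score. For this flow we need no hypothesis on convergence or on moments.

\begin{theorem}\label{thm:sinkhorn}
Assume A.2, and let $f$ be real analytic. For every $N$ and almost every initial configuration, the solution of \eqref{eq:flow} converges as $t\to\infty$, and its limit has the following properties.
\begin{enumerate}
\item Along any sequence with $h\to0$ and $N\ge h^{-4}$, the empirical measures of these limits are tight. Every accumulation point satisfies the conclusions of Theorem \ref{thm:singular}.
\item If A.3 holds, then for an absolute constant $C$,
\[
\frac1d\sum_{\ell=1}^dD_\ell\,W_2^2(\mu_\ell,q_\ell^*)+\frac1d\av{U(x)}\le C\Big(Lh+\frac{\log(2N)}{N^{2/3}(\alpha h)^{4/3}}\Big).
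\]
\end{enumerate}
\end{theorem}

For fixed $L/\alpha$, the flow therefore computes the product envelope with a number of particles independent of $d$. The proof is in Appendix \ref{app:sinkhorn}.

\section{Examples}\label{sec:examples}

\subsection{Example 1}
For the Bayesian Lasso, $f(x)=\frac12|Fx-b|^2$. If two columns of $F$ are not orthogonal, every limit in Theorem \ref{thm:singular} is singular with respect to the posterior. The same holds for the logistic and Gaussian mixture models of \cite{splitting}, unless they factorize.

\subsection{Example 2}
Let $f(x)=\frac12x^TAx$ with $A\succ0$. Assumption A.3 is the system of optimality conditions for the strictly feasible convex program
\begin{equation}\label{eq:sdp}
\max\{\log\det D:\ D\text{ diagonal},\ 0\prec D\preceq A\},
\end{equation}
with multiplier $\Sigma$. Hence A.3 always holds. Since $\tr(A\Sigma)=d$, we have $\min_\ell D_\ell\ge\lambda_{\min}(A)/d$.

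For instance, take coordinates $0,\dots,n$, with $A_{\ell\ell}=1$, $A_{0\ell}=A_{\ell0}=-1/(2\sqrt n)$ for $\ell\ge1$, and all other entries zero. The condition number is $3$, and the variance of $x_0$ is $4/3$. By symmetry $D_1=\dots=D_n$, and the active constraint is $(1-D_0)(1-D_1)=1/4$. Differentiating $\log D_0+n\log D_1$ along this constraint gives the envelope variance
\[
\frac1{D_0}=\frac{n}{4D_1(1-D_0)^2}\ge\frac n4 .
\]

\subsection{Example 3}
Consider denoising on a connected pixel graph:
\[
f(x)=\frac\alpha2|x-b|^2+\tau\sum_{k\sim\ell}\sqrt{(x_k-x_\ell)^2+\varepsilon^2},\qquad\tau,\varepsilon>0.
\]
Assumption A.3 holds with $D=\alpha I$ and $\Sigma=\alpha^{-1}\mathbf 1\mathbf 1^T$, and $\{U=0\}=x^*+\R\mathbf 1$. Each limiting particle is the MAP image plus a constant image. Each limiting pixel variance is $1/\alpha$, whatever the value of $\tau$.

\subsection{Example 4}
Let $f(x)=\frac\alpha2|x|^2+\Psi(Fx)$ with $\Psi$ smooth and convex, as in logistic regression with a Gaussian prior. Suppose that the orthogonal projector onto the row space of $F$ has all diagonal entries below $1/2$. By \cite[Theorem 4.1]{saunderson}, some correlation matrix $\Sigma_0$ satisfies $F\Sigma_0=0$. Thus A.3 holds with $D=\alpha I$ and $\Sigma=\Sigma_0/\alpha$. The limiting marginals are centered at the MAP estimate and have the variance of the prior.

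\section{Discussions}

The stable states of the separable kernel describe a covering approximation of the posterior. Under A.3 their mean is close to the MAP estimate. A good reconstruction from the particle mean is therefore not evidence that the posterior has been sampled.

Three questions are not settled here. First, we do not prove that \eqref{eq:iteration} converges for finite $N$. Convergence is proved only in Theorem \ref{thm:dynamics}(2) and for the flow \eqref{eq:flow}. Second, without A.3 we prove singularity and \eqref{eq:critical}, but not global optimality in \eqref{eq:envelope}. Third, our condition on $N$ for the separable iteration is probably not sharp, and the experiments of \cite{splitting} use fewer particles than it requires. When $N\sqrt h$ is of order one, the particles may be unable to pass each other in a coordinate, and other limits may occur.

\appendix

\section{Postponed Proof for the Joint Kernel}\label{app:joint}

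\begin{proof}[Proof of Theorem \ref{thm:joint}]
The map $x\mapsto y=x-h\nabla f(x)$ is a bijection with a $\frac54$-Lipschitz inverse. The field $b(y)=\nabla f(x)+\frac12\nabla g_h(y)$ is $\alpha$-strongly monotone, because $H(I-hH)^{-1}\succeq\alpha I$ whenever $\alpha I\preceq H\preceq LI$. Its unique zero is $y^\circ$. Put
\[
z_i=y_i-y^\circ,\quad r_i=|z_i|^2,\quad a_i=e^{g_h(y_i)/2},\quad k(z,z')=e^{-|z-z'|^2/(4h)},\quad u=\sum_ja_jk(\cdot,z_j).
\]
At a fixed point, $\nabla\log u(z_i)=-b(y_i)$. The function $\log u(z)+|z|^2/(4h)$ is convex. For $t=1-2h\alpha$ this gives
\begin{equation}\label{eq:dilation}
u(tz_i)\ge u(z_i)\exp\Big((1-t)\alpha r_i-\frac{(1-t)^2r_i}{4h}\Big)=u(z_i)e^{h\alpha^2r_i}.
\end{equation}

The function
\[
\mathcal L(\tau,\theta)=\log\sum_{i,j}a_ia_j\,k(z_i,z_j)^\tau e^{\theta(r_i+r_j)/2}
\]
is convex, and it is nonincreasing in $\tau$. Set $\theta=\alpha/4$, $t_2=\sqrt{1+2h\theta}$ and $t_1=t/t_2$, so that $t_1^2\ge1-\frac92h\alpha$. Expanding the squares gives
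\[
k(t_1z_i,t_2z_j)=k(tz_i,z_j)\,e^{\theta(t_1^2r_i-r_j)/2}.
\]
The kernel $k$ is positive definite. The Cauchy--Schwarz inequality therefore yields
\[
\sum_ia_iu(tz_i)e^{\theta(1+t_1^2)r_i/2}
=\sum_{i,j}a_ia_jk(t_1z_i,t_2z_j)e^{\theta(r_i+r_j)/2}
\le e^{\frac12\mathcal L(t_1^2,\theta)+\frac12\mathcal L(t_2^2,\theta)}.
\]
Let $\theta_1=\theta+\frac25h\alpha^2$. Then $\theta(1+t_1^2)/2+h\alpha^2\ge\theta_1$. By \eqref{eq:dilation}, the left side is at least $\sum_{i,j}a_ia_jk(z_i,z_j)e^{\theta_1r_i}$. Symmetrizing in $i,j$ and using the arithmetic-geometric mean inequality, we obtain
\[
\mathcal L(1,\theta_1)\le\mathcal L(1-5h\alpha,\theta).
\]

Put $\theta_0=\theta_1-\frac2{25}\alpha\ge\alpha/6$. Since
\[
(1-5h\alpha,\theta)=(1-5h\alpha)(1,\theta_1)+5h\alpha\,(0,\theta_0),
\]
convexity gives $\mathcal L(1,\theta_1)\le\mathcal L(0,\theta_0)$. Let the index $p$ maximize $g_h(y_i)+\theta_0r_i$. Then
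\[
g_h(y_p)+\theta_1r_p\le\mathcal L(1,\theta_1)\le\mathcal L(0,\theta_0)\le2\log N+g_h(y_p)+\theta_0r_p,
\]
so $r_p\le R^2$. As $0\le g_h\le g$, every $i$ satisfies
\[
\theta_0r_i\le\theta_0R^2+g_h(y_p)\le\theta_0R^2+\lambda\big(\|y^\circ\|_1+\sqrt d\,R\big).
\]
This proves the first assertion.

For the second, let $V=f+g$ and $I=\int|\nabla V|^2\rho^*$. Integration by parts gives $I\le Ld+\lambda\sqrt{dI}$, hence $I\le(2L+\lambda^2)d$. Now apply Cauchy--Schwarz to $d=\int(x-x^\circ)\cdot\nabla V\rho^*$.
\end{proof}

\section{Postponed Proofs for the Separable Kernel}\label{app:separable}

\subsection{From spectral stability to a curvature bound}
Partition $\R$ into cells of length $\sqrt h$, and suppose that $z_1,\dots,z_N$ occupy $n$ cells. For any $z_0$ we have $\sum_i|z_i-z_0|^2\ge ch(n-3)_+^3$, so
\begin{equation}\label{eq:cells}
n\le3+C\big(N\av{|z-z_0|^2}/h\big)^{1/3}.
\end{equation}

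\begin{proof}[Proof of Lemma \ref{lem:stability}]
Differentiation gives $\Phi'=(T-\frac12K)B$. Here $B$ has diagonal blocks $B_i=I-h\nabla^2f(x_i)$, and $T$ is diagonal with entries $1-\frac h2g_h''(y_{i,\ell})+h\kappa_\ell(y_{i,\ell})$. The matrix $K$ acts on each coordinate separately. Suppressing $\ell$, its entries are
\[
K_{i,j}=M_{i,j}\Big[1+(y_j-m_i)\Big(\frac{y_i-y_j}{2h}+\frac{g_h'(y_j)}2\Big)\Big].
\]

Put $t_{ij}=|y_i-y_j|/\sqrt h$. Since $\lambda\sqrt h\le1$,
\[
e^{-t_{ij}^2/4-t_{ij}/2}\le M_{i,j}/M_{i,i}\le e^{1/2-t_{ij}^2/8}.
\]
The upper bound gives $\sum_jM_{i,j}e^{t_{ij}^2/8}\le2N$. By Jensen's inequality, $|m_i-y_i|\le C\sqrt{h\log(2N)}$. Consequently
\[
\sum_jK_{i,j}^2\le C\log(2N)\sum_jM_{i,j}^2(1+t_{ij})^4\le C\log(2N)M_{i,i}.
\]
By the lower bound, the sum of $M_{i,i}$ over the particles in one cell is at most $e^{3/4}$. Sum over cells and coordinates, and use \eqref{eq:cells} and concavity. Since $\log(2N)\le CN^{1/48}$ and $N\ge d^2h^{-4}$, we find
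\[
\frac{\|K\|_F^2}{Nh^2}\le CQ^{1/3}\,\frac{d\log(2N)}{N^{2/3}h^{7/3}}\le CQ^{1/3}h^{1/4}.
\]

Kahan's theorem \cite{kahan} states that, for Hermitian $S$ and arbitrary $E$, the eigenvalues of $S$ and $S+E$ can be paired so that the sum of their squared distances is at most $2\|E\|_F^2$. Take $S=B^{1/2}TB^{1/2}$ and $E=-\frac12B^{1/2}KB^{1/2}$. Then $S+E$ is similar to $\Phi'$, and $S$ is block diagonal with blocks $S_i$. By \eqref{eq:equilibrium}, the numbers $\sigma_i=(\lambda_{\max}(S_i)-1)_+$ satisfy
\[
\av{\sigma^2}^{1/2}\le h\big(\delta+CQ^{1/6}h^{1/8}\big).
\]
Finally,
\[
T_i\preceq(1+\sigma_i)B_i^{-1}\preceq I+h\nabla^2f(x_i)+(2h^2L^2+2\sigma_i)I.
\]
Take $e_i=2hL^2+2\sigma_i/h$.
\end{proof}

\subsection{One-dimensional estimates}
For a finitely supported positive measure $\nu$ on $\R$, put
\[
w=G_h*\nu,\qquad u=G_{2h}*\nu=G_h*w,\qquad s=u'/u,\qquad\kappa=-s'.
\]
This factorization of the kernel is standard for particle methods \cite{lions}. Note that $-u''=u(\kappa-s^2)$, that $\|u\|_\infty\le\|w\|_\infty$, and that $|w'|\le Ch^{-1/2}u$. Define
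\[
\Gamma(z,\xi)=\int\mathbf 1_{\{\xi\text{ lies strictly between }z\text{ and }y\}}\,|G_h'(z-y)|\,\nu(dy).
\]
For $F\in C^1$ with bounded derivative, we have $-\int Fu''d\nu=\int w'\,G_h'*(F\nu)\,dz$. Substituting $F(y)=F(z)+\int_z^yF'$ gives
\begin{equation}\label{eq:identity}
-\int Fu''\,d\nu=\int F(w')^2dz+\iint w'(z)\Gamma(z,\xi)F'(\xi)\,d\xi\,dz.
\end{equation}
Integration in $\xi$ gives the first two of the following relations:
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\int\Gamma(z,\xi)\,d\xi=w(z)+hw''(z),\qquad
\int\Gamma(z,\xi)|\xi-z|^jd\xi\le C_jh^{j/2}u(z),\\
\Gamma(z,\xi)\le Cu(\xi)G_{2h}(z-\xi).
\end{gathered}
\end{equation}
The third follows from $|z-y|^2\ge|z-\xi|^2+|\xi-y|^2$ for $\xi$ between $z$ and $y$.

The first lemma gives strong compactness of the scores.

\begin{lemma}\label{lem:compact}
Let $h\to0$ along a sequence. Suppose that the measures $\nu=\nu_h$ have bounded mass and converge vaguely on an open interval $I$. Suppose that $-u''\le k(u+1)$ at their atoms in $I$, where $k=k_h\ge0$ and $\int_Ik\,d\nu$ is bounded. Then the limit has a density $p\in H^1_{\rm loc}(I)$, and $u\to p$ locally uniformly. Moreover, for each compact interval $J\subset\{p>0\}$ and each $\varepsilon>0$, there is a smooth $\psi$ with
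\[
\int_J|p'-\psi'|^2dz\le\varepsilon,\qquad\limsup_{h\to0}\int_J|u'-\psi'|^2d\nu\le\varepsilon.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a local energy bound.}
Fix $\zeta\in C_c^\infty(I)$ with $0\le\zeta\le1$, and put $A=\int\zeta^6(w')^2$ and $B=\sup\zeta^2w$. Since $\zeta$ is Lipschitz and $\|w\|_\infty\le Ch^{-1/2}$, we have $\zeta^2u\le2B+C$.

Use \eqref{eq:identity} with $F=\zeta^6$, for which $|F'(\xi)|\le C\zeta(z)^5+C|\xi-z|^5$. The hypothesis and \eqref{eq:Gamma} give
\[
A\le C(B+1)+C\int|w'|(\zeta^5+h^{5/2})u\le C(B+1)+C\sqrt{A(B+1)}.
\]
Thus $A\le C(B+1)$. On the other hand,
\[
B^{3/2}\le\int\big|(\zeta^3w^{3/2})'\big|\le C\sqrt A+C\sqrt B.
\]
Hence $A$ and $B$ are bounded, and $w$ is bounded in $H^1_{\rm loc}(I)$.

Globally $|w'|\le C/h$, so in a Gaussian convolution at scale $\sqrt h$ the values of $w'$ at a fixed positive distance contribute an exponentially small amount. Therefore $u'=G_h*w'$ and $\sqrt h\,u''=\sqrt h\,G_h'*w'$ are bounded in $L^2_{\rm loc}(I)$. It follows that $w$ and $u$ converge to a density $p$, locally uniformly and weakly in $H^1_{\rm loc}$.

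\textbf{Step 2: equidistribution at the scale of the kernel.}
Let $\xi_h\to\xi_0\in I$, and set $\nu^h(E)=h^{-1/2}\nu(\xi_h+\sqrt hE)$. Then $\int G_2\,d\nu^h=u(\xi_h)$ is bounded, and
\[
G_1*\nu^h(t)=w(\xi_h+\sqrt h\,t)\to p(\xi_0)\qquad\text{for all }t.
\]
The first fact gives vague compactness. It also allows passage to the limit against $G_1(t-\cdot)$ and $|G_1'(t-\cdot)|$. By the second fact and uniqueness of Laplace transforms, $\nu^h$ converges to $p(\xi_0)$ times Lebesgue measure. For $t\neq0$ we obtain
\[
\sqrt h\,\Gamma(\xi_h+\sqrt h\,t,\xi_h)=\int_{\{ty<0\}}|G_1'(t-y)|\,\nu^h(dy)\to p(\xi_0)G_1(t).
\]
The last bound in \eqref{eq:Gamma} and dominated convergence now give, for compact $J'\subset I$,
\[
\int\sup_{\xi\in J'}\big|\Gamma(\xi+t,\xi)-p(\xi)G_h(t)\big|\,dt\to0.
\]
By Young's convolution inequality and Step 1, \eqref{eq:identity} becomes
\begin{equation}\label{eq:limitidentity}
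-\int Fu''\,d\nu=\int F(w')^2+\int p\,u'F'+o(1)\|F'\|_2,
\end{equation}
uniformly over $F$ supported in $J'$.

\textbf{Step 3: strong convergence.}
Take $\zeta=1$ near $J$. By \eqref{eq:limitidentity}, $\int\zeta u''d\nu$ is bounded. The hypothesis bounds the integral of the negative part of $\zeta u''$, so $\int\zeta|u''|\,d\nu\le C$. Now use $F=\zeta(u-\psi)$ in \eqref{eq:limitidentity}, with $\psi$ smooth. This gives
\[
\limsup_{h\to0}\Big|\int\zeta p\,u'(u'-\psi')\Big|\le C\sup_{\operatorname{supp}\zeta}|p-\psi|,
\]
where $C$ does not depend on $\psi$. Letting $\psi\to p$ in $H^1_{\rm loc}$, we get $\limsup\int\zeta p(u')^2\le\int\zeta p(p')^2$. With weak convergence, this shows that $u'\to p'$ in $L^2(J')$ for a neighborhood $J'$ of $J$.

Each cell meeting $J$ has $\nu$-mass at most $C\sqrt h$, because $w$ is locally bounded. On such a cell, $\sup\phi^2\le h^{-1/2}\int\phi^2+2\int|\phi\phi'|$ for every $\phi\in C^1$. Thus
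\[
\int_J\phi^2d\nu\le C\|\phi\|_{L^2(J')}\big(\|\phi\|_{L^2(J')}+\sqrt h\,\|\phi'\|_{L^2(J')}\big).
\]
Apply this to $\phi=u'-\psi'$, with $\psi$ close enough to $p$ in $H^1(J')$.
\end{proof}

The second lemma is a discrete substitute for two identities satisfied by the score of a smooth density: $\mathbb E\kappa=\mathbb Es^2$ and $\mathbb E(s\zeta+\zeta')=0$.

\begin{lemma}\label{lem:quant}
Let $\nu$ be a probability measure with $\int(z^2+\kappa_+)\,d\nu\le Q$, where $Q\ge1$. Put $\varepsilon=\min\{1,C_0Q^{C_0}h^{1/64}\}$, with $C_0$ a large absolute constant. There is a function $a:\R\to[0,1]$ such that
\begin{equation}\label{eq:quant}
\int(1-a^2)\,d\nu\le\varepsilon,\qquad
\int a^2(s^2-\kappa)\,d\nu\le\varepsilon,\qquad
\Big|\int(a^2s\zeta+\zeta')\,d\nu\Big|\le\varepsilon
\end{equation}
for all $\zeta$ with $|\zeta(0)|,\|\zeta'\|_\infty,\|\zeta''\|_\infty\le1$.
\end{lemma}

\begin{proof}
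If $\varepsilon=1$, take $a=0$. Assume $\varepsilon<1$, and let $C$ denote constants bounded by a fixed polynomial in $Q$. We have
\[
\|w'\|_2^2=-\int u''d\nu\le Q\|w\|_\infty,\qquad\|w\|_\infty^{3/2}\le\tfrac32\|w'\|_2,
\]
so both norms are at most $C$. The second moment bound gives $\int\sqrt w\le C$.

Put $\tilde w=G_{\sqrt h}*w$, $\eta=h^{1/32}$ and $\chi=1/(\tilde w+\eta)$. Since $w$ is $\frac12$-H\"older,
\[
\|\tilde w-w\|_\infty+\|u-w\|_\infty\le Ch^{1/8}\le\eta/2,
\]
where the last inequality follows from $\varepsilon<1$. Also $\|\tilde w'\|_\infty\le Ch^{-1/8}$ and $\|\tilde w''\|_\infty\le Ch^{-3/8}$. Hence $\chi u\le1$, $\chi w\le1$, and
\begin{equation}\label{eq:chi}
\|\chi'\|_\infty\le Ch^{-3/16},\qquad\|\chi''\|_\infty\le Ch^{-7/16},\qquad\Big\|\chi-\frac1{w+\eta}\Big\|_\infty\le Ch^{1/16}.
\end{equation}

Take $a^2=\chi u$. Then $1-a^2\le2\eta\chi$ and $\eta\chi w\le\sqrt{\eta w}$. Since $W_1(\nu,w)\le\sqrt h$,
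\[
\int(1-a^2)\,d\nu\le2\int\sqrt{\eta w}+2\sqrt h\,\|\chi'\|_\infty\le Ch^{1/64}.
\]

Next use \eqref{eq:identity} with $F=\chi$, and replace $\chi'(\xi)$ by $\chi'(z)$. By \eqref{eq:Gamma}, the error is at most $C\sqrt h\,\|\chi''\|_\infty$. The same bound holds for $h\int\chi'w'w''=-\frac h2\int\chi''(w')^2$. Thus
\begin{align*}
\int a^2(\kappa-s^2)\,d\nu=-\int\chi u''d\nu
&\ge\int\chi(w')^2-\int\chi^2w\,w'\tilde w'-Ch^{1/16}\\
&\ge\frac12\int\chi\big((w')^2-(\tilde w')^2\big)-Ch^{1/16}.
\end{align*}
The function $(b,c)\mapsto b^2/(c+\eta)$ is convex, so $\int\chi(\tilde w')^2\le\int(w')^2/(w+\eta)$. With \eqref{eq:chi}, this proves the second estimate.

Finally let $F=\chi\zeta$, so that $|F'(z)|\le Ch^{-3/16}(1+|z|)$. Then
\[
\int a^2s\zeta\,d\nu=\int w'\,G_h*(F\nu),\qquad|G_h*(F\nu)-Fw|\le Ch^{5/16}(1+|z|)u.
\]
The $L^2$ norms of $(1+|z|)u$ and $(1+|z|)w$ are at most $C$. Up to an error $Ch^{1/16}$, the integral therefore equals
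\[
\int\zeta\,\frac{ww'}{w+\eta}=-\int\zeta'\big(w-\eta\log(1+w/\eta)\big).
\]
We conclude by using $\eta\log(1+w/\eta)\le\sqrt{\eta w}$ and $|\int\zeta'w-\int\zeta'd\nu|\le\sqrt h$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:singular}]
We have $\av{|x-y|^2}\to0$, so the empirical measures of the $y_i$ also converge to $\rho$ and have bounded second moments. Fix $\ell$, $R>0$, and an open interval $I$ whose closure lies in $(-R,R)\setminus\{0\}$. Let
\[
\nu=\frac1N\sum_{|y_{j,\ell}|\le R}e^{g_h(y_{j,\ell})/2}\,\delta_{y_{j,\ell}}.
\]
On $I$, the function $u_\ell-u$ and its first two derivatives tend to zero uniformly, and $g_h''=0$ for small $h$. By Lemma \ref{lem:stability}, $\int_I(\kappa_\ell)_+\,d\nu$ is bounded. Lemma \ref{lem:compact} applies with $k=1+(\kappa_\ell)_+$. It shows that the marginal of $\rho$ has the density $q_\ell=e^{-\lambda|z|/2}p$ on $I$.

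Take $J,\varepsilon,\psi$ as in that lemma, and a continuous function $0\le\varphi\le1$ supported in $J$. Equation \eqref{eq:residual}, the bound $\av{|v|^2}\to0$ and weak convergence give
\[
\int\varphi(x_\ell)\min\Big\{1,\Big|\partial_\ell f(x)+\frac\lambda2\sign x_\ell+\frac{\psi'(x_\ell)}{p(x_\ell)}\Big|\Big\}\,d\rho\le C_J\sqrt\varepsilon .
\]
Replacing $\psi'$ by $p'$ costs at most another $C_J\sqrt\varepsilon$. Let $\varepsilon\to0$ and use $p'/p=\frac\lambda2\sign z+q_\ell'/q_\ell$. The set $\{p=0\}$ has zero marginal mass, so \eqref{eq:critical} follows.

Thus $\rho$ is concentrated on the coordinate hyperplanes together with a Borel set $E$ on which each $\partial_\ell f$ is a function of $x_\ell$ alone. Let $k\ne\ell$. On the intersection of $E$ with a line parallel to the $k$-th axis, $\partial_\ell f$ is constant. The points of this intersection where $\partial_k\partial_\ell f\ne0$ are isolated. By Fubini's theorem, $E\cap\{\partial_k\partial_\ell f\ne0\}$ is a null set. This proves (2).

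If $\rho^*$ is not a product, some mixed derivative of $f$ is not identically zero. If $f$ is analytic, that derivative is nonzero almost everywhere. The last assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:envelope}]
Translate so that $x^*=0$. Constants $C$ may depend polynomially on $Q+L+\alpha^{-1}$, and $\epsilon$ denotes quantities of the form $C(\delta+h)^c$. We have $|y_i-x_i|\le hL|x_i|$. By \eqref{eq:residual}, the averages of $|x|^2$, $|y|^2$ and $|s|^2$ are at most $Cd$, where $s=(s_\ell(y_\ell))_\ell$. Lemma \ref{lem:stability} gives $\av e\le\epsilon$ and $\av{(\kappa_\ell)_+}\le C$ for each $\ell$.

Apply Lemma \ref{lem:quant} to each marginal of the $y_i$, with $Q_\ell=C+\av{y_\ell^2}$. We obtain weights $a_\ell=a_\ell(y_\ell)$ and errors $\varepsilon_\ell$. Since $\min\{1,t\}\le t^{1/C_0}$, we have $\sum_\ell\varepsilon_\ell\le\epsilon d$.

\textbf{Step 1: the information is not too large.}
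Let $a=\diag(a_\ell)$. Since $\nabla^2U\,\Sigma=0$,
\[
\tr(\nabla^2f\,a\Sigma a)=\sum_\ell a_\ell^2+\tr\big(\nabla^2U\,(I-a)\Sigma(I-a)\big)\le d+\frac L\alpha\sum_\ell(1-a_\ell^2).
\]
Take the trace of \eqref{eq:stability} against $a\Sigma a\succeq0$ and average over the particles. The first two bounds in \eqref{eq:quant} give
\begin{equation}\label{eq:info}
\sum_\ell\av{a_\ell^2s_\ell^2}/D_\ell\le(1+\epsilon)d.
\end{equation}

\textbf{Step 2: the variance is not too large.}
The last bound in \eqref{eq:quant}, with $\zeta(z)=z$, gives
\begin{equation}\label{eq:virial}
\Big|\sum_\ell\av{a_\ell^2s_\ell y_\ell}+d\Big|\le\epsilon d.
\end{equation}
The fourth moment hypothesis, Cauchy--Schwarz and the bound on $y_i-x_i$ give
\begin{equation}\label{eq:tails}
\sum_\ell\av{(1-a_\ell^2)^2y_\ell^2}\le\epsilon d.
\end{equation}
Hence $-\av{s\cdot y}\le(1+\epsilon)d$. Convexity gives $x\cdot\nabla U\ge U$. Using \eqref{eq:residual}, we obtain
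\begin{equation}\label{eq:variance}
\av{y^TDy}+\av{U(x)}\le\av{x\cdot\nabla f(x)}+\epsilon d\le(1+\epsilon)d.
\end{equation}

\textbf{Step 3: near equality in the Cram\'er--Rao inequality.}
Expand the square and use \eqref{eq:info}, \eqref{eq:virial} and \eqref{eq:variance}:
\[
\sum_\ell\frac{\av{a_\ell^2(s_\ell+D_\ell y_\ell)^2}}{D_\ell}+\av{U(x)}\le(1-2+1+\epsilon)d=\epsilon d.
\]
This bounds $\av U$. For the marginals we use Stein's method \cite[Lemma 2.4]{stein}. It bounds the $W_1$ distance from the law of $y_\ell$ to $\mathcal N(0,1/D_\ell)$ by $C\sup|\av{\zeta'-D_\ell y_\ell\zeta}|$, where the supremum is over $\|\zeta\|_\infty,\|\zeta'\|_\infty,\|\zeta''\|_\infty\le1$. Now
\[
\zeta'-D_\ell y_\ell\zeta=(\zeta'+a_\ell^2s_\ell\zeta)-a_\ell^2(s_\ell+D_\ell y_\ell)\zeta-D_\ell(1-a_\ell^2)y_\ell\zeta.
\]
The three terms are controlled by \eqref{eq:quant}, the preceding estimate and \eqref{eq:tails}. Sum over $\ell$, and replace $y$ by $x$ at a cost of $Chd$.
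\end{proof}

\section{Postponed Proof for the Trajectories}\label{app:dynamics}

We use the following standard fact. Suppose that a matrix $J$ has an eigenvalue of modulus greater than one. Split the space into its unstable and center-stable subspaces, with adapted norms. Every matrix close enough to $J$ preserves the cone $\{|v^u|\ge|v^{cs}|\}$ and expands $|v^u|$ in that cone by a fixed factor greater than one.

\begin{proof}[Proof of Theorem \ref{thm:dynamics} part (1)]
We follow the saddle avoidance argument of \cite{lee}. We first show that preimages of null sets under $\Phi$ are null. The first half of \eqref{eq:iteration} is a diffeomorphism. The second acts separately on each coordinate vector in $\R^N$, and it is analytic on each box cut out by the hyperplanes $|y_i|=\lambda h$.

In a given box, put the $n$ particles with $|y_i|<\lambda h$ at zero, and send the others far from zero and from each other. The Jacobian tends to $I_{N-n}\oplus(I_n-\frac1{2n}\mathbf1\mathbf1^T)$, with the last block absent if $n=0$. This matrix is invertible. The Jacobian determinant is therefore nonzero almost everywhere, which proves the claim.

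Now consider a fixed point near which $\Phi$ is $C^1$ and whose Jacobian has spectral radius greater than one. If two distinct orbits stay forever in a small ball around it, their initial difference lies outside the cone above. The initial points of such orbits thus lie on a Lipschitz graph of positive codimension. Countably many of these balls cover all such fixed points. The iterated preimages of the corresponding graphs form a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dynamics} part (2)]
Weak convergence of the marginals implies locally uniform convergence of $u_\ell$ and $u_\ell'$, and hence of $s_\ell$. By the law of large numbers and induction, the limits $\gamma_k=\mathcal N(b_k,R_kR_k^T)$ exist. With $B=I-hA$, they satisfy
\[
b_{k+1}=Bb_k,\qquad R_{k+1}=B\big(I+hD(R_k)\big)R_k,\qquad D(R)_\ell=\frac1{(RR^T)_{\ell\ell}+2h}.
\]
Thus $b_k\to0$, and every $R_k$ is invertible. Put
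\[
\mathcal E(R)=\tfrac12\tr(R^TA_hR)-\tfrac12\sum_\ell\log\big((RR^T)_{\ell\ell}+2h\big).
\]
Since $B^{-1}=I+hA_h$, the recursion reads $R_{k+1}=R_k-hB\nabla\mathcal E(R_k)$. The function $\frac12\tr(R^TB^{-1}R)-h\mathcal E(R)$ is a sum over the rows $r$ of $\frac12|r|^2+\frac h2\log(|r|^2+2h)$, whose Hessian is at least $\frac{15}{16}I$. Hence
\[
\mathcal E(R_k)-\mathcal E(R_{k+1})\ge\frac{\|R_{k+1}-R_k\|_F^2}{2h}\ge\frac14\|\nabla\mathcal E(R_k)\|_F\|R_{k+1}-R_k\|_F.
\]
A bounded sequence satisfying these inequalities for an analytic function converges \cite{absil}. As $\mathcal E$ is coercive, $R_k\to R$ for some $R$ with $(A_h-D(R))R=0$.

Suppose that $A_h-D(R)$ has a negative eigenvalue. Then $B(I+hD(R))$ has an eigenvalue greater than one. For a large $k_0$, invertibility gives a vector $v$ such that $R_{k_0}v$ is a nonzero element of the expanding cone. Then $R_kv$ is unbounded, a contradiction. Thus $D(R)\preceq A_h$.

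These are the optimality conditions for the stated program, with $D^h=D(R)$ and multiplier $\Sigma^h=RR^T$. As $h\to0$, the matrices $A_h$ decrease to $A$, so every accumulation point of $D^h$ solves \eqref{eq:sdp}. That solution is unique by strict concavity.

For the rank we use the dimension count of \cite{boumal}. Symmetric matrices with a kernel of dimension $r$ form a manifold of codimension $r(r+1)/2$. If $r(r+1)/2>d$, adding all diagonal matrices to this manifold gives a null set. The map $A\mapsto A_h$ is a diffeomorphism onto its image, so $\dim\ker(A_h-D^h)\le\sqrt{2d}$ for almost every $A$.
\end{proof}

\section{Postponed Proof in Section \ref{sec:sinkhorn}}\label{app:sinkhorn}

\begin{proof}[Proof of Theorem \ref{thm:sinkhorn}]
Translate so that $f$ is minimized at zero.

\textbf{Step 1: the gradient structure.}
For $z\in\R^N$, put $c_{ij}=(z_i-z_j)^2/(4h)$ and
\[
\mathcal H(z)=\min_{\xi\in\R^N}\Big\{\sum_{i,j}e^{\xi_i+\xi_j-c_{ij}}-2\sum_i\xi_i-N\Big\}.
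\]
The diagonal terms make the objective nonnegative and coercive, with a positive definite Hessian in $\xi$. Its minimizer defines $P(z)$, and $\mathcal H$ is analytic by the implicit function theorem. Since $P_{i,i}\le1$, we have $\xi_i\le0$.

Use the notation of Appendix \ref{app:separable} for the measure
\[
\nu=(4\pi h)^{1/4}N^{-1/2}\sum_ie^{\xi_i}\delta_{z_i}.
\]
Then $u\nu=\frac1N\sum_i\delta_{z_i}$, and
\[
\partial_i\mathcal H=\frac1h\sum_jP_{i,j}(z_j-z_i)=2s(z_i).
\]
So \eqref{eq:flow} is the gradient flow of the coercive analytic function $\sum_if(x_i)+\sum_\ell\mathcal H(x_{\cdot,\ell})$. By {\L}ojasiewicz's theorem \cite{absil}, every trajectory converges to a critical point. Apply the cone argument of Appendix \ref{app:dynamics} to the time-one map. For almost every initial state, the Hessian at the limit is positive semidefinite. Fix such a limit.

\textbf{Step 2: estimates in one coordinate.}
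Bound $\mathcal H(z+te_i)$ from above by using the competitor $\xi-ts(z_i)e_i$, where $e_i$ is the $i$-th basis vector. There is equality at $t=0$. Comparing second derivatives gives
\[
\partial_i^2\mathcal H\le-2\kappa(z_i)+P_{i,i}\big(h^{-1}+2s(z_i)^2\big).
\]
By Jensen's inequality, $hs(z_i)^2\le\sum_jP_{i,j}c_{ij}\le\log\sum_je^{\xi_i+\xi_j}\le\log N$. Hence
\begin{equation}\label{eq:diagonal}
\partial_i^2\mathcal H\le-2\kappa(z_i)+\omega_i,\qquad\omega_i=(1+2\log N)P_{i,i}/h.
\end{equation}
If $z_i$ lies in a cell $E$, then $e^{\xi_i}\sum_{z_j\in E}e^{\xi_j}\le e^{1/4}$. Therefore
\begin{equation}\label{eq:trace}
\sum_{z_i\in E}P_{i,i}\le e^{1/4}.
\end{equation}

The function $w^2$ is a probability density. It is the law of $(z_i+z_j)/2+\sqrt{h/2}\,Y$, where $(i,j)$ has law $P/N$ and $Y$ is an independent standard Gaussian. Let $\mathcal I=4\|w'\|_2^2$ be its Fisher information. The identity $\|w'\|_2^2=-\int u''d\nu$ and the symmetry of $P$ give
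\begin{equation}\label{eq:theta}
\vartheta:=-2\av{zs}=\frac2N\sum_{i,j}P_{i,j}c_{ij}=1-\frac h2\mathcal I\le1,\qquad
2\av\kappa=\frac12\mathcal I+2\av{s^2}.
\end{equation}
The description of $w^2$ then shows that
\begin{equation}\label{eq:wsquare}
\int z^2w^2\le\av{z^2}+h/2,\qquad W_2^2(u\nu,w^2)\le h.
\end{equation}
We add an index $\ell$ when $z=x_{\cdot,\ell}$. At the critical point,
\begin{equation}\label{eq:flowvirial}
\alpha\av{|x|^2}\le\av{x\cdot\nabla f(x)}=\sum_\ell\vartheta_\ell\le d.
\end{equation}

\textbf{Step 3: proof of part (1).}
Tightness follows from \eqref{eq:flowvirial}. Fix a coordinate. The mass $\int w$ of $\nu$ is bounded, by \eqref{eq:wsquare} and Cauchy--Schwarz. The diagonal entries of the Hessian are nonnegative, so \eqref{eq:diagonal} gives $2\kappa(z_i)\le L+\omega_i$. On a bounded interval $I$, \eqref{eq:trace} and $\xi_i\le0$ give
\[
\int_I\omega\,d\nu\le C_Ih^{-5/4}N^{-1/2}\log(2N)\to0.
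\]
Lemma \ref{lem:compact} thus applies along a subsequence, with $k=\kappa_+$. Since $\mu_\ell=u\nu$, the limiting marginal has the density $q_\ell=p^2$. Pass to the limit in $\partial_\ell f(x_i)+2s(x_{i,\ell})=0$ as in the proof of Theorem \ref{thm:singular}. Since $2p'/p=q_\ell'/q_\ell$, we obtain \eqref{eq:critical}. The remaining conclusions were deduced from \eqref{eq:critical} alone.

\textbf{Step 4: proof of part (2).}
The relative Fisher information of $w_\ell^2$ with respect to $q_\ell^*$ is
\[
\mathcal J_\ell=\mathcal I_\ell-2D_\ell+D_\ell^2\int z^2w_\ell^2\ge0.
\]
Expanding $\av{(2s_\ell+D_\ell x_\ell)^2}\ge0$ gives $2\av{s_\ell^2}\ge D_\ell\vartheta_\ell-\frac12D_\ell^2\av{x_\ell^2}$. By \eqref{eq:theta}, \eqref{eq:wsquare} and $hD_\ell\le1/2$,
\begin{align*}
2\av{\kappa_\ell}&\ge\tfrac12(1-hD_\ell)\mathcal I_\ell+D_\ell-\tfrac12D_\ell^2\av{x_\ell^2}\\
&\ge\tfrac14\mathcal J_\ell+2D_\ell-D_\ell^2\av{x_\ell^2}-2hD_\ell^2.
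\end{align*}

Take the trace of each particle's diagonal block of the Hessian against $\Sigma$, and average. Since $\tr(\nabla^2f\,\Sigma)=d$, \eqref{eq:diagonal} gives
\[
\sum_\ell\frac{2\av{\kappa_\ell}-\av{\omega_\ell}}{D_\ell}\le d.
\]
By \eqref{eq:flowvirial} and convexity, $\av{x^TDx}+\av U\le d$. Combining these three inequalities yields
\[
\sum_\ell\frac{\mathcal J_\ell}{4D_\ell}+\av U\le2hLd+\frac1\alpha\sum_\ell\av{\omega_\ell}
\le2hLd+Cd\,\frac{\log(2N)}{N^{2/3}(\alpha h)^{4/3}}.
\]
The last step uses \eqref{eq:trace}, \eqref{eq:cells} and \eqref{eq:flowvirial}. The Gaussian logarithmic Sobolev and Talagrand inequalities \cite{bgl} give $W_2^2(w_\ell^2,q_\ell^*)\le\mathcal J_\ell/D_\ell^2$. The triangle inequality and \eqref{eq:wsquare} complete the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{absil} P.-A.~Absil, R.~Mahony, and B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. {\em SIAM Journal on Optimization}, 16(2):531--547, 2005.

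\bibitem{agazzi} A.~Agazzi, G.~Bruno, F.~Pasqualotto, and P.~Rigollet. Quantitative diffusive limits for singular nonlocal transport. {\em arXiv:2609.11837}, 2026.

\bibitem{ba} J.~Ba, M.~A. Erdogdu, M.~Ghassemi, S.~Sun, T.~Suzuki, D.~Wu, and T.~Zhang. Understanding the variance collapse of SVGD in high dimensions. In {\em International Conference on Learning Representations}, 2022.

\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. {\em Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{boumal} N.~Boumal, V.~Voroninski, and A.~S. Bandeira. The non-convex Burer--Monteiro approach works on smooth semidefinite programs. {\em Advances in Neural Information Processing Systems}, 29, 2016.

\bibitem{carlen} E.~A. Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. {\em Geometric and Functional Analysis}, 19:373--405, 2009.

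\bibitem{stein} L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao. {\em Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem{degond} P.~Degond and F.-J. Mustieles. A deterministic approximation of diffusion equations using particles. {\em SIAM Journal on Scientific and Statistical Computing}, 11(2):293--310, 1990.

\bibitem{convergence} F.~Han, S.~Osher, and W.~Li. Convergence of noise-free sampling algorithms with regularized Wasserstein proximals. {\em arXiv:2409.01567}, 2024.

\bibitem{splitting} F.~Han, S.~Osher, and W.~Li. Splitting regularized Wasserstein proximal algorithms for nonsmooth sampling problems. {\em arXiv:2502.16773}, 2025.

\bibitem{radon} E.~Hess-Childs, D.~Slep\v{c}ev, and L.~Xu. Radon--Wasserstein gradient flows for interacting-particle sampling in high dimensions. {\em arXiv:2602.05227}, 2026.

\bibitem{kahan} W.~Kahan. Spectra of nearly Hermitian matrices. {\em Proceedings of the American Mathematical Society}, 48:11--17, 1975.

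\bibitem{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. {\em Mathematical Programming}, 176:311--337, 2019.

\bibitem{kernel} W.~Li, S.~Liu, and S.~Osher. A kernel formula for regularized Wasserstein proximal operators. {\em Research in the Mathematical Sciences}, 10(4):43, 2023.

\bibitem{lions} P.-L. Lions and S.~Mas-Gallic. Une m\'ethode particulaire d\'eterministe pour des \'equations diffusives non lin\'eaires. {\em Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 332:369--376, 2001.

\bibitem{margossian} C.~C. Margossian, L.~Pillaud-Vivien, and L.~K. Saul. Variational inference for uncertainty quantification: an analysis of trade-offs. {\em arXiv:2403.13748}, 2024.

\bibitem{mei} S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In {\em Conference on Learning Theory}, 2017.

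\bibitem{park} T.~Park and G.~Casella. The Bayesian Lasso. {\em Journal of the American Statistical Association}, 103(482):681--686, 2008.

\bibitem{pass} B.~Pass. On the local structure of optimal measures in the multi-marginal optimal transportation problem. {\em Calculus of Variations and Partial Differential Equations}, 43:529--536, 2012.

\bibitem{sinkformer} M.~E. Sander, P.~Ablin, M.~Blondel, and G.~Peyr\'e. Sinkformers: Transformers with doubly stochastic attention. In {\em International Conference on Artificial Intelligence and Statistics}, pages 3515--3530, 2022.

\bibitem{saunderson} J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. {\em SIAM Journal on Matrix Analysis and Applications}, 33(4):1395--1416, 2012.

\bibitem{brwp} H.~Y. Tan, S.~Osher, and W.~Li. Noise-free sampling algorithms via regularized Wasserstein proximals. {\em Research in the Mathematical Sciences}, 11(4):65, 2024.

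\bibitem{pbrwp} H.~Y. Tan, S.~Osher, and W.~Li. Preconditioned regularized Wasserstein proximal sampling. {\em arXiv:2509.01685}, 2025.

\bibitem{arwp} H.~Y. Tan, S.~Osher, and W.~Li. Accelerated regularized Wasserstein proximal sampling algorithms. {\em arXiv:2601.09848}, 2026.

\end{thebibliography}

\end{document}
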